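# Beyond Independent Clicks: Tight Limits on Truthful Ad Attribution with Latent User Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms can delay their click reports in order to appear last. An et al. (NeurIPS 2025) showed that, for $n$ platforms with i.i.d. click times, the best dominant strategy incentive compatible (DSIC) mechanism has accuracy about $(\ln n)/n$. Guessing has accuracy $1/n$. We determine how much of this gain survives when each user belongs to one of $K$ unobserved segments, with click times i.i.d. within a segment. The prior is known, and the budget holds in expectation at the reports actually played.

For two platforms, the optimal worst-case DSIC accuracy is exactly $\frac12+\frac1{4K}$. For all $n\ge3$ and $K\ge1$, it is
$$\frac1n\Big(1+\Theta\big(\gamma+\gamma^{2/3}\big)\Big),\qquad \gamma=\frac{\ln n}{K}.$$
Attaining the exponent $2/3$ requires more than the latest peer report. We attain it by testing whether two groups of peers agree on a coloring of the timeline, obtained by necklace splitting. Finally, we give a prior with a continuous common conversion lag on which no mechanism, in any Nash equilibrium, beats guessing by more than an arbitrarily small amount.

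## 1 Introduction

Under last-click attribution, an advertiser credits a conversion to the platform that the user clicked most recently. When platforms supply their own timestamps, this rule rewards late reporting. An, Li, Qi, Yu and Zhang [1] remove the incentive with the Peer-Validated Mechanism (PVM), which credits a platform when all its peers report sufficiently early. For i.i.d. click times, they prove that PVM is the most accurate DSIC mechanism, with accuracy
$$1-\Big(1-\frac1n\Big)n^{-1/(n-1)}=(1+o(1))\frac{\ln n}{n}.\tag{1}$$

Independence is a delicate assumption here, because every click time is measured from the same conversion. If a user hesitates for a day before buying, all of that user's clicks become a day older. A population of quick and slow buyers therefore has correlated click times. Early peer reports may then indicate a slow buyer, and say little about who was last.

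An et al. leave a full treatment of correlation to future work. Their conclusion sketches a correlated version of PVM, notes a $1/n$ guarantee for heterogeneous platforms, and states that the homogeneous results carry over. We ask: *how accurate can truthful attribution be when the platforms are identical but the users are not?*

**Main Contribution.** We show that the optimality of PVM carries over to correlated priors, but formula (1) does not. Table 1 gives what replaces it.

*Table 1: Optimal worst-case accuracy for homogeneous platforms, with $\gamma=(\ln n)/K$.*

| Prior | Mechanisms | Accuracy | Source |
|---|---|---|---|
| One segment | DSIC | Formula (1) | [1] |
| $K$ segments, $n=2$ | DSIC | $\frac12+\frac1{4K}$ | Corollary 1 |
| $K$ segments, $n\ge3$ | DSIC | $\frac1n(1+\Theta(\gamma+\gamma^{2/3}))$ | Theorem 5 |
| $K$ segments, $\gamma\to\infty$ | DSIC | $(1+o(1))\frac{\ln n}{Kn}$ | Theorem 5 |
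| $K$ segments | DSIC, latest peer only | Exact formula | Theorem 2 |
| Continuous common lag | All, in any Nash equilibrium | $\frac1n$ | Theorem 1 |

For large $n$, two segments already halve the achievable accuracy. For $n\ge3$ and $0<\varepsilon\le1$, a total of $\Theta(\varepsilon^{-3/2}\ln n)$ segments are necessary and sufficient to force it down to $(1+\varepsilon)/n$. The $1/n$ guarantee noted in [1] cannot be improved, even for identical platforms and even if DSIC is abandoned.

Correlation also changes which reports matter. Under independence, the latest peer report suffices [1, Lemma 1]. With $n\ge3$ and small $\gamma$, it guarantees a relative gain over guessing of only $O(\gamma)$, whereas the full profile guarantees $\Theta(\gamma^{2/3})$.

**Related Work.** The closest work is [1], whose model we use. Our Lemma 1 adapts their argument that a platform's own report should be ignored. That principle also underlies impartial selection [2] and allocation with peer information [9], where the supply constraint holds in every outcome.

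Deciding whether a hidden number is the largest is related to the game of googol. There, scale mixtures of uniform distributions are a classical way to make observed values uninformative [3, 10]; see also [4] and the two-pile game in [5]. The prior in Theorem 1 is such a mixture in logarithmic coordinates, and our addition is the equilibrium argument. Gravin, Sun and Tang [6] study a maximum-guessing game and measure a hard instance by its range of integer values. We count mixture components, allow arbitrary densities, and impose a budget, which produces the factor $\ln n$.

Our mechanism uses the Hobby–Rice theorem [7], the continuous form of necklace splitting. Exact partitions of measures have been used for truthful fair division [8], and agreement scores are standard in peer prediction [11]. Here, agreement between peers is evidence about a third party. To our knowledge, no earlier work gives bounds in terms of the number of segments.

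## 2 Model and Preliminaries

### 2.1 Advertising Attribution Model

There are $n\ge2$ platforms, and the conversion occurs at time $0$. The click times $\boldsymbol t\in(-\infty,0]^n$ follow a known prior $\boldsymbol F$ with a density. Platform $i$ chooses a delay $\tau_i\ge0$ without seeing $\boldsymbol t$, and reports $r_i=t_i+\tau_i$. Write
$$M_i=\max_{j\ne i}t_j,\qquad W_i=\mathbb I[t_i>M_i].$$

**Definition 1 ($K$-segment prior).** An unobserved segment $k\in[K]$ is drawn with probability $w_k$. Given $k$, the click times are i.i.d. with an absolutely continuous CDF $F_k$ on $(-\infty,0]$.

The case $K=1$ is the homogeneous setting of [1]. Throughout, $\gamma=(\ln n)/K$.

### 2.2 Attribution Mechanism

A mechanism, which may depend on $\boldsymbol F$, assigns credits $x_i(\boldsymbol r)\in[0,1]$, with $x_i=0$ when $r_i>0$. Each platform maximizes its expected credit. A mechanism is DSIC exactly when each $x_i$ is non-increasing in $r_i$ [1, Theorem 1]. The accuracy and the budget constraint are
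$$\mathrm{ACC}=\mathbb E\Big[\sum_i x_iW_i\Big],\qquad \mathbb E\Big[\sum_i x_i\Big]\le1.$$
Both are evaluated at the equilibrium played, which is truthful reporting for a DSIC mechanism.

An et al. state the budget for every delay profile, although their correlated PVM is calibrated at truthful reports only. All our upper bounds also hold under the stricter budget, as do Theorem 2 and Corollary 1. The mechanism behind Theorem 4 is claimed to meet the budget only at truthful reports.

Let $\mathrm{OPT}(\boldsymbol F)$ be the best accuracy of a DSIC mechanism, and define
$$A_{n,K}=\inf\{\mathrm{OPT}(\boldsymbol F):\boldsymbol F\text{ is a }K\text{-segment prior}\}.$$

Let $p_i=P(W_i=1\mid\boldsymbol t_{-i})$. For an exchangeable prior, the *correlated PVM* of [1, Section 6] credits platform $i$ on a set of peer profiles of probability $1/n$, chosen in decreasing order of $p_i$.

**Definition 2 (Latest-peer mechanism).** A DSIC mechanism is *latest-peer* if each $x_i$ depends only on $r_i$ and $\max_{j\ne i}r_j$. We write $B_{n,K}$ for the analogue of $A_{n,K}$ over these mechanisms.

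**Lemma 1.** *For every DSIC mechanism and every $\lambda\ge0$,*
$$\mathrm{ACC}\le\lambda+\sum_i\mathbb E(p_i-\lambda)^+.\tag{2}$$
*For a latest-peer mechanism, $p_i$ may be replaced by $P(W_i=1\mid M_i)$. For an exchangeable prior, the correlated PVM attains $\mathrm{OPT}(\boldsymbol F)$.*

Thus $A_{n,K}$ is also the exact worst-case accuracy of the correlated PVM on $K$-segment priors. Complete proofs of all results are in the appendices.

## 3 A Common Conversion Lag

We first show that, without a limit on the number of segments, no mechanism has a worst-case advantage over guessing.

**Theorem 1.** *Let $0<\varepsilon<1$ and $t_i=-L-E_i$, where $L,E_1,\dots,E_n$ are independent exponential variables, $L$ has rate $\varepsilon$, and each $E_i$ has rate $1$. For every mechanism and every pure or mixed Nash equilibrium that meets the budget,*
$$\mathrm{ACC}\le\frac1{n-\varepsilon}.$$

The lag $L$ represents the user's hesitation. A small extra delay $\sigma$ multiplies the density of profiles in which a platform is last by at least about $1+(n-\varepsilon-1)\sigma$. It multiplies the density of other profiles by about $1-\sigma$. The delay is therefore profitable whenever more than a $1/(n-\varepsilon)$ fraction of the platform's credit is correctly assigned.

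## 4 Latest-Peer Mechanisms

At truthful reports, the original PVM compares the latest peer report with a threshold. We determine exactly what any use of that report can guarantee.

**Theorem 2.** *For all $n\ge2$ and $K\ge1$,*
$$B_{n,K}=\inf_{0<\lambda<1}\Big\{\lambda+\frac{h}{1+R+\dots+R^{K-1}}\Big\},\qquad h=(1-\lambda)^n,\quad R=1+\frac{n\lambda-1}{h}.\tag{3}$$
*On every $K$-segment prior, a mixture of threshold rules achieves at least this accuracy and meets the budget at every delay profile.*

For the proof, we charge a price $\lambda$ per unit of credit. As a threshold moves later, each segment's net contribution rises to a peak and then falls. In the worst prior, the rise of each segment exactly cancels the fall of the preceding one. For $K=1$, formula (3) reduces to (1).

**Corollary 1.**

1. *$A_{2,K}=B_{2,K}=\frac12+\frac1{4K}$.*
2. *If $\gamma\le1$, then $nB_{n,K}\le1+3\gamma$.*
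3. *If $\gamma\ge2$, then $nB_{n,K}\ge\gamma-\ln\gamma-2$.*

For example, with two identical platforms and two segments, the guarantee falls from $3/4$ to $5/8$.

## 5 The Peer-Validated Mechanism under Correlation

With three or more platforms, the earlier peer reports carry information about the segment. A hard prior must hide this information, and a good mechanism must use whatever remains.

### 5.1 Hard Priors

**Theorem 3.** *Let $n\ge3$ and $K\ge1$.*

1. *Some $K$-segment prior has $n\,\mathrm{OPT}\le\gamma+\ln(2+\gamma)+3$.*
2. *If $\gamma\le1/216$, some $K$-segment prior has $n\,\mathrm{OPT}\le1+8\gamma^{2/3}$.*

*In both priors, the click times are i.i.d. offsets minus a common lag that takes $K$ equally spaced values.*

We place the lag of Theorem 1 on a grid of spacing about $\delta/n$. The limited range of the grid contributes $O(\gamma/\delta)$ to $n\,\mathrm{OPT}-1$. Discretization makes $np_i$ oscillate by order $\delta$. For the second part, we tilt each segment's density in its last grid cell, which cancels the upward oscillation to first order. The remaining error is $O(\delta^2+\gamma/\delta)$, and we take $\delta=\gamma^{1/3}$.

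### 5.2 Validation by Agreement

No choice of segment densities can improve this rate.

**Theorem 4.** *For $n\ge3$, every $K$-segment prior satisfies*
$$n\,\mathrm{OPT}\ge1+\min\Big\{\frac1{28},\frac{\gamma^{2/3}}{300}\Big\}.$$

The idea is clearest for $n=3$. The Hobby–Rice theorem gives a coloring $\varphi$ of the timeline by $\pm1$ that has mean zero in every segment and at most $K$ sign changes. Add a small multiple of $\varphi(t_2)\varphi(t_3)$ to platform 1's credit. This costs nothing in expectation, while
$$\mathbb E[\varphi(t_2)\varphi(t_3)W_1]=\sum_kw_k\int\Big(\int_{-\infty}^u\varphi\,dF_k\Big)^2dF_k(u)>0.$$
A segment whose range meets $\nu$ color intervals contributes $\Omega(w_k/\nu^2)$.

Now suppose that the best relative gain over guessing is $c$. Threshold rules then force the segments to overlap so little that $\nu=O(cK)$ on average. Hence $c=\Omega((cK)^{-2})$, that is, $c=\Omega(K^{-2/3})$. For general $n$, we use the maxima of two groups of peers and work in a time window containing only $K/\ln n$ segments.

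### 5.3 Accuracy Analysis

**Theorem 5.** *For all $n\ge3$ and $K\ge1$, with absolute implied constants,*
$$nA_{n,K}-1=\Theta\big(\gamma+\gamma^{2/3}\big).$$
*If $\gamma\ge2$, then moreover*
$$\gamma-\ln\gamma-2\le nA_{n,K}\le\gamma+\ln(2+\gamma)+3.$$

Comparing with Corollary 1, threshold rules are asymptotically optimal in the worst case when $K=o(\ln n)$. When $K/\ln n\to\infty$, their guaranteed gain over guessing is a vanishing fraction of the optimal one.

## 6 Conclusion and Discussion

For identical platforms, the value of peer validation is governed by $(\ln n)/K$. Its logarithmic advantage is divided by the number of unobserved segments until that number reaches about $\ln n$. Beyond that point, the remaining advantage decays as $K^{-1}$ for two platforms and as $K^{-2/3}$ for three or more. An advertiser who observes the segment can run PVM within it and recover (1), so these bounds also measure the value of that observation.

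Three questions remain open. The first is the rate when platforms differ within a segment, where our upper bounds still apply. The second is whether the $\gamma^{2/3}$ gain is attainable when the budget must hold at every delay profile. The third is whether mechanisms that are not DSIC can do better for finite $K$.

## A Missing Proofs in Section 2

### A.1 Proof of Lemma 1

Given $\boldsymbol t_{-i}$, the credit $x_i$ is non-increasing in $t_i$ and $W_i$ is non-decreasing in $t_i$. Their conditional covariance is therefore non-positive, and
$$\mathbb E[x_iW_i\mid\boldsymbol t_{-i}]\le p_i\,\mathbb E[x_i\mid\boldsymbol t_{-i}]\le\lambda\,\mathbb E[x_i\mid\boldsymbol t_{-i}]+(p_i-\lambda)^+.$$
Taking expectations, summing and using the budget gives (2). For a latest-peer mechanism, condition on $M_i$ instead.

For an exchangeable prior, the $p_i$ have a common law. Let $\lambda$ be a $(1-1/n)$-quantile of that law. Up to null sets, the acceptance region of the correlated PVM contains $\{p_i>\lambda\}$ and is contained in $\{p_i\ge\lambda\}$. It has probability $1/n$, so the accuracy equals the right side of (2). ∎

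## B Missing Proofs in Section 3

### B.1 Proof of Theorem 1

Put $\kappa=n-\varepsilon$. Integrating out $L$ gives the density
$$f(\boldsymbol t)=\frac{\varepsilon}{\kappa}\,e^{\sum_jt_j}\big(e^{-\kappa\max_jt_j}-1\big),\qquad \boldsymbol t\in(-\infty,0]^n.$$
Let $\boldsymbol e_i$ be the $i$th unit vector and let $\sigma>0$. Decreasing $t_i$ by $\sigma$ never raises the maximum, and lowers it by $\sigma$ when $t_i>M_i+\sigma$. Hence
$$f(\boldsymbol t-\sigma\boldsymbol e_i)\ge e^{-\sigma}f(\boldsymbol t)\big(1+(e^{\kappa\sigma}-1)\,\mathbb I[t_i>M_i+\sigma]\big).$$

Fix an equilibrium, and let $y_i(\boldsymbol t)=\mathbb E_{\boldsymbol\tau}[x_i(\boldsymbol t+\boldsymbol\tau)]$ be the credit averaged over its delays. If platform $i$ adds $\sigma$ to its delay, it earns $\int y_i(\boldsymbol t)f(\boldsymbol t-\sigma\boldsymbol e_i)\,d\boldsymbol t$. This is at most $\mathbb E y_i$, so
$$\mathbb E\big[y_i\,\mathbb I[t_i>M_i+\sigma]\big]\le\frac{e^\sigma-1}{e^{\kappa\sigma}-1}\,\mathbb E y_i.$$
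Letting $\sigma\downarrow0$ gives $\mathbb E[y_iW_i]\le\mathbb E y_i/\kappa$. Summing over $i$ and using the budget completes the proof. ∎

## C Missing Proofs in Section 4

### C.1 Proof of Theorem 2

**Step 1: Threshold rules.** Consider the rule $x_i=\mathbb I[r_i\le0]\,\mathbb I[\max_{j\ne i}r_j\le\theta]$. In a segment with $F_k(\theta)=a$, it spends $na^{n-1}$. It credits the last platform exactly when at most one click exceeds $\theta$, which has probability $na^{n-1}-(n-1)a^n$. Its accuracy minus $\lambda$ times its spending is therefore
$$\Psi(\theta)=\sum_kw_k\psi(F_k(\theta)),\qquad\psi(a)=n(1-\lambda)a^{n-1}-(n-1)a^n.$$
For $0<\lambda<1$, the function $\psi$ increases strictly from $0$ to $h$ on $[0,1-\lambda]$. It then decreases strictly to $\psi(1)=1-n\lambda=h(1-R)$. In particular, $R>0$.

**Step 2: Lower bound.** The pairs (spending, accuracy) for $\theta\in[-\infty,0]$ form a compact curve from $(0,0)$ to $(n,1)$. Let $(1,v^*)$ be the highest point of its convex hull with spending $1$. A mixture of threshold rules attains this point. The mixture is non-increasing in every report, so it is DSIC and meets the budget at every delay profile.

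Since $0<1<n$, there is an upper supporting line at this point, with some finite slope $\lambda$. Thus $v^*=\lambda+v$, where $v=\max_\theta\Psi(\theta)$. If $\lambda\notin(0,1)$, one of the two endpoints of the curve gives $v^*\ge1$, which is at least the right side of (3).

Otherwise, choose $\theta_k$ with $F_k(\theta_k)=1-\lambda$, and relabel so that $\theta_1\le\dots\le\theta_K$. At $\theta_k$, each earlier segment has $\psi\ge h(1-R)$ and each later segment has $\psi\ge0$. With $S_k=w_1+\dots+w_k$ and $S_0=0$, this gives
$$v\ge hw_k+h(1-R)S_{k-1}=h(S_k-RS_{k-1}).$$
By induction, $1=S_K\le(v/h)(1+R+\dots+R^{K-1})$. So $v^*$ is at least the right side of (3).

**Step 3: Tightness.** Fix $\lambda\in(0,1)$ and take $w_k$ proportional to $R^{k-1}$. We build the prior on $[0,K+1]$ and then translate it to end at $0$. Define $F_k$ on $[k-1,k+1]$ as follows.

- On $[k-1,k]$, it rises from $0$ to $1-\lambda$, with $\psi(F_k)$ linear of slope $h$.
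- On $[k,k+1]$, it rises from $1-\lambda$ to $1$, with $\psi(F_k)$ linear of slope $-hR$.

Each $F_k$ is continuous, monotone and smooth outside finitely many points, so it is absolutely continuous. Since $w_{k+1}=Rw_k$, the function $\Psi$ increases by $hw_1$ on $[0,1]$, is constant on $[1,K]$, and decreases on $[K,K+1]$.

Let $\tilde p_i=P(W_i=1\mid M_i)$. By symmetry, $\Psi(\theta)=n\,\mathbb E[(\tilde p_1-\lambda)\,\mathbb I[M_1\le\theta]]$. Hence $\sum_i\mathbb E(\tilde p_i-\lambda)^+$ is the total increase of $\Psi$, namely $hw_1$. By Lemma 1, every latest-peer mechanism has accuracy at most $\lambda+hw_1$, which is the objective in (3). ∎

### C.2 Proof of Corollary 1

For $R\ne1$, the objective in (3) equals $\lambda+(n\lambda-1)/(R^K-1)$.

**Part 1.** For $n=2$, every DSIC mechanism is latest-peer. Substitute $\lambda=1/(1+e^{-u})$, so that $R=e^{2u}$. The objective becomes
$$\frac12+\frac{\tanh(u/2)}{2\tanh(Ku)}.$$
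This is even in $u$, and concavity gives $\tanh(Ku)\le2K\tanh(u/2)$ for $u>0$. So it is at least $\frac12+\frac1{4K}$. Equality holds in (3) at $\lambda=1/2$.

**Part 2.** Take $\lambda=(1+\gamma)/n<1$. Then $h\le1/e$, so $R\ge1+e\gamma\ge e^\gamma$ and $R^K\ge n$. Therefore
$$nB_{n,K}\le1+\gamma+\frac{n\gamma}{n-1}\le1+3\gamma.$$

**Part 3.** It suffices to consider $\lambda$ with $n\lambda<\gamma-\ln\gamma-2$. Then $\lambda\le(\ln n)/n$, so $\lambda<1/2$ and $n\lambda^2\le1$. Consequently,
$$h\ge e^{-n\lambda-n\lambda^2}\ge e\gamma e^{-\gamma}.$$
Also $R\le\gamma/h$ and $\gamma/h\ge2$, so $1+\dots+R^{K-1}\le2(\gamma/h)^{K-1}$. Since $n=e^{\gamma K}$,
$$\frac{nh}{1+\dots+R^{K-1}}\ge\frac\gamma2\Big(\frac{e^\gamma h}{\gamma}\Big)^K\ge\frac{e\gamma}2>\gamma.\qquad∎$$

## D Missing Proofs in Section 5

### D.1 Proof of Theorem 3

**Step 1: A family of priors.** Fix $q=1+d>1$ and $\eta\in\{0,1\}$. We use the increasing coordinate $u=q^Ke^t\in(0,q^K]$. Cell $k$ is the interval $(q^{k-1},q^k]$, and a point $q^{k-1}(q-dz)$ in it has *depth* $z\in[0,1)$. In segment $k$, the density of $u$ is proportional to
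$$g_k(u)=\begin{cases}1,&0<u\le q^{k-1},\\ 1+\eta z,&u\text{ has depth }z\text{ in cell }k,\\ 0,&u>q^k.\end{cases}$$
Its integral is $q^{k-1}Z$, where $Z=q+\eta d/2$. Since $g_k(u)=g_1(u/q^{k-1})$, the segments are equally spaced translates in the coordinate $t$.

Take $w_k=w_1e^{\gamma(k-1)}$, so that $w_1=(e^\gamma-1)/(n-1)$. Put $b=e^\gamma q^{-n}$. The joint density is proportional to $\sum_kb^k\prod_jg_k(u_j)$.

Suppose that $\mu=\max_{j\ne i}u_j$ has depth $z$ in cell $\ell$. The product $\prod_{j\ne i}g_k(u_j)$ is $0$ for $k<\ell$ and $1$ for $k>\ell$. For $k=\ell$, it is some number $Q\ge1+\eta z$. Since $\int_0^\mu g_k\ge\mu$ for $k\ge\ell$, Bayes' rule gives
$$1-p_i\ \ge\ \frac{q-dz}{Z}\cdot\frac{Q+\sum_{j=1}^{K-\ell}b^j}{Q+\sum_{j=1}^{K-\ell}(bq)^j}.\tag{4}$$

**Step 2: Proof of part 1.** Take $\eta=0$ and choose $q$ so that $b=1/(2+\gamma)$. Then $Q=1$ and $Z=q$. For every $J\ge0$,
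$$(1-b)\sum_{j=0}^Jb^j=1-b^{J+1}\ge1-(bq)^{J+1}=(1-bq)\sum_{j=0}^J(bq)^j.$$
The right side of (4) is thus at least $\frac{1-bq}{q(1-b)}=1-\lambda$ for all $z\in[0,1]$, where
$$\lambda=\frac{1-1/q}{1-b}\le\frac{\gamma+\ln(2+\gamma)}{n(1-b)}.$$
So $p_i\le\lambda$ whenever $\mu>1$.

If $\mu\le1$, then $P(u_i\le1\mid\boldsymbol u_{-i})$ equals the right side of (4) with $\ell=1$ and $z=1$. It follows that $(p_i-\lambda)^+\le P(\mu<u_i\le1\mid\boldsymbol u_{-i})$. The events on the right are disjoint for different $i$, so
$$\sum_i\mathbb E(p_i-\lambda)^+\le P(\max_ju_j\le1)=w_1e^{-\gamma}\sum_{k=1}^Kb^k\le\frac{b}{(n-1)(1-b)}.$$
Lemma 1 now yields
$$n\,\mathrm{OPT}\le\gamma+\ln(2+\gamma)+\frac{\gamma+\ln(2+\gamma)+2}{1+\gamma}\le\gamma+\ln(2+\gamma)+3.$$

**Step 3: Parameters for part 2.** Take $\eta=1$, $\delta=\gamma^{1/3}\le1/6$ and $d=\delta/n$. Put $s=(n-1)d/2$. Then
$$2\delta^2\le\delta/3\le s\le\delta/2,\qquad s+d/2=\delta/2.$$
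The binomial theorem and $q^n\le2$ give
$$\frac1b-1\ge q^n-1-2\gamma\ge\delta(1+s-2\delta^2)\ge\delta.$$
Also $b\ge q^{-n}\ge1-\delta$. Hence $bq<1$ and $6\delta/7\le1-b\le\delta$.

Define $p_0=bd/(1-b)\in(0,1)$. Using $1/(1+x)\le1-x+x^2$ for $x\ge0$, we obtain
$$np_0\le\frac1{1+s-2\delta^2}\le1-s+\frac94\delta^2.\tag{5}$$

**Step 4: Cancellation.** The second factor in (4) is a weighted mean of $1,q^{-1},q^{-2},\dots$, with weights $Q,bq,(bq)^2,\dots$. It can only decrease if we replace $Q$ by $1+z$ and extend both sums to infinity. It is therefore at least
$$\frac{z+1/(1-b)}{z+1/(1-bq)}=(1-p_0)\Big(1+\frac{zbd}{1+z(1-bq)}\Big)\ge(1-p_0)\big(1+zd(1-2\delta)\big).$$
The last step uses $b\ge1-\delta$ and $1-bq\le\delta$. Since $q-dz\ge1$,
$$\frac{(q-dz)\big(1+zd(1-2\delta)\big)}{Z}\ge\frac{q-2\delta d}{q+d/2}\ge1-\frac d2-2\delta d.$$
So the right side of (4) is at least $1-\lambda$, where
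$$\lambda=p_0(1-d/2)+d/2+2\delta d.$$
By (5) and $s+d/2=\delta/2$,
$$n\lambda\le(1-s)\Big(1-\frac d2\Big)+\frac\delta2+\frac{17}4\delta^2=1+\frac{sd}2+\frac{17}4\delta^2\le1+\frac92\delta^2.$$

**Step 5: Profiles below the first cell.** We have shown that $p_i\le\lambda$ when $\mu>1$. If $\mu\le1$, then $P(u_i\le q\mid\boldsymbol u_{-i})$ is at least the right side of (4) with $\ell=1$, $z=0$ and $Q=1$. It is thus at least $1-\lambda$. As in Step 2,
$$\sum_i\mathbb E(p_i-\lambda)^+\le P(\max_ju_j\le q)\le\sum_kw_kq^{-n(k-1)}\le\frac{w_1}{1-b}.$$
Finally, $nw_1\le3\gamma=3\delta^3$ and $1-b\ge6\delta/7$. Lemma 1 gives
$$n\,\mathrm{OPT}\le1+\frac92\delta^2+\frac72\delta^2=1+8\gamma^{2/3}.\qquad∎$$

### D.2 Proof of Theorem 4

We use the following published result.

**Hobby–Rice theorem [7].** *For any $N$ integrable real functions $f_1,\dots,f_N$ on a bounded interval, there is a step function $\varphi$ with values $\pm1$ and at most $N$ sign changes such that $\int\varphi f_k=0$ for every $k$.*

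Fix a $K$-segment prior, and put $c=n\,\mathrm{OPT}-1\ge0$. We assume $c\le1/28$ and prove that $c\ge\gamma^{2/3}/300$.

**Step 1: A bound for all peer tests.** For a bounded measurable function $y$ of $\boldsymbol t_{-1}$, define
$$D(y)=\mathbb E[y\,(nW_1-1)].$$
This functional is linear, and $D(1)=0$. We claim that
$$D(y)\le c\max\Big\{\mathbb Ey,\frac1{n-1}\Big\}\qquad\text{whenever }0\le y\le1.\tag{6}$$

If $\mathbb Ey=1/n$, apply the rule $y$ to each platform's peers. By exchangeability, this is a DSIC mechanism with spending $1$ and accuracy $1/n+D(y)$. Hence $D(y)\le c/n$.

If $\mathbb Ey>1/n$, apply this bound to $y/(n\mathbb Ey)$. If $\mathbb Ey<1/n$, apply it to $(1-\sigma)y+\sigma$, where $\sigma\le1/n$ is chosen to make the mean $1/n$. This proves (6).

**Step 2: Two groups of peers.** Let $m=\lfloor(n-1)/2\rfloor\ge1$ and $j=n-2m\in\{1,2\}$, so that $j\le2m$. Let $Y$ and $Y'$ be the latest clicks in two disjoint groups of $m$ peers of platform 1. In segment $k$, they are independent with CDF $G_k=F_k^m$. Put $H_k=G_k^2$ and $H=\sum_kw_kH_k$.

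For bounded measurable $\varphi$, write $\Phi_k(u)=\int_{-\infty}^u\varphi\,dG_k$. Conditioning on the segment and on $t_1$ gives
$$D\big(\varphi(Y)\varphi(Y')\big)=\sum_kw_k\Big(n\int\Phi_k^2F_k^{j-1}\,dF_k-\Phi_k(0)^2\Big).\tag{7}$$

Take $\varphi$ to be the indicator of $(-\infty,u]$, and write $a=F_k(u)$. The term in parentheses is
$$\frac{2m}{j}\,a^{2m}(1-a^j)\ge a^{2m}(1-a^{2m}),$$
by Bernoulli's inequality. Define $T_k=H_k(1-H_k)$. Together with (6), we get
$$0\le\sum_kw_kT_k(u)\le D\big(\mathbb I[Y,Y'\le u]\big)\le c\max\Big\{H(u),\frac1{n-1}\Big\}.\tag{8}$$

**Step 3: A window with few segments.** For each $k$, choose a *core* $I_k=[a_k,a_k']$ with $G_k(a_k)=1/2$ and $G_k(a_k')=3/4$. Let $J=\lceil\log_2n\rceil$, and choose $0=\theta_0>\dots>\theta_J$ with $H(\theta_l)=2^{-l}$.

One of the $J$ windows $(\theta_{l+1},\theta_l]$ contains $a_k$ for at most $K/J$ indices $k$. Call this window $(\theta',\theta]$, and let $S$ be that set of indices. Put $N=|S|$ and $\rho=H(\theta)$. Then
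$$N\le1/\gamma,\qquad H(\theta')=\rho/2,\qquad\rho\ge2^{1-J}\ge\frac1{n-1}.$$
On $I_k$ we have $T_k\ge3/16$. Hence (8) gives, for every $u\le\theta$,
$$\sum_kw_kT_k(u)\le c\rho,\qquad\sum_{k:\,u\in I_k}w_k\le\frac{16}3c\rho.\tag{9}$$

Let $S^*\subseteq S$ consist of the segments whose cores lie inside the window, and let $w^*$ be their total weight. Every other segment satisfies at least one of the following.

- $a_k\le\theta'$. Then $H_k(\theta')\ge1/4$, so $1-H_k(\theta')\le4T_k(\theta')$.
- $a_k'>\theta$. Then $H_k(\theta)\le9/16$, so $H_k(\theta)\le3T_k(\theta)$.

In either case, $H_k(\theta)-H_k(\theta')\le4T_k(\theta')+3T_k(\theta)$. Summing with weights $w_k$ and using (9) gives $\rho/2\le w^*+7c\rho$. Therefore
$$w^*\ge\rho/4.\tag{10}$$
In particular, $N\ge1$, and (9) shows that $c>0$.

**Step 4: A balanced coloring.** Apply the Hobby–Rice theorem on the window to the densities of $G_k$ for $k\in S$. Extend the resulting $\varphi$ by zero outside the window. Then $\Phi_k(0)=0$ for $k\in S$. For $k\notin S$, there are two cases.

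- If $a_k>\theta$, then $G_k(\theta)\le1/2$, so $\Phi_k(0)^2\le G_k(\theta)^2\le\frac43T_k(\theta)$.
- If $a_k\le\theta'$, then $G_k(\theta')\ge1/2$, so $\Phi_k(0)^2\le(1-G_k(\theta'))^2\le\frac43T_k(\theta')$.

By (9),
$$\sum_kw_k\Phi_k(0)^2\le\frac83c\rho.\tag{11}$$

**Step 5: The gain from agreement.** For $k\in S^*$, let $\nu_k$ be one plus the number of sign changes of $\varphi$ in $I_k$. The core splits into at most $\nu_k$ intervals of constant sign, with total $G_k$-mass $1/4$. On such an interval, $\Phi_k$ is an affine function of $G_k$ with slope $\pm1$. If the interval has mass $\ell$, it therefore contributes at least $\ell^3/12$ to $\int\Phi_k^2\,dG_k$.

Since $j\le2m$, we have $nF_k^{j-1}\,dF_k\ge dH_k=2G_k\,dG_k$, and this is at least $dG_k$ on the core. Convexity of $\ell^3$ now gives
$$n\int\Phi_k^2F_k^{j-1}\,dF_k\ge\frac{(1/4)^3}{12\nu_k^2}=\frac1{768\nu_k^2}.$$

Apply the second inequality in (9) at each of the at most $N$ sign changes, and at each of the at most $N$ points $a_k$ with $k\in S^*$. Summing gives
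$$\sum_{k\in S^*}w_k\nu_k\le\frac{32}3Nc\rho.$$
By Jensen's inequality and (10),
$$\sum_{k\in S^*}\frac{w_k}{768\nu_k^2}\ge\frac{(w^*)^3}{768\big(\sum_{k\in S^*}w_k\nu_k\big)^2}\ge\frac{3\rho}{2^{24}N^2c^2}.$$
The integrals in (7) are non-negative for all other segments. Using (11) and $N\le1/\gamma$, we conclude that
$$D\big(\varphi(Y)\varphi(Y')\big)\ge\frac{3\gamma^2\rho}{2^{24}c^2}-\frac83c\rho.\tag{12}$$

**Step 6: Conclusion.** Consider the peer test
$$y=\tfrac12\big(\mathbb I[Y,Y'\le\theta]+\varphi(Y)\varphi(Y')\big).$$
It satisfies $0\le y\le\mathbb I[Y,Y'\le\theta]$. So $\mathbb Ey\le\rho$, and (6) gives $D(y)\le c\rho$. The indicator has non-negative $D$-value by (8), and hence $D(\varphi(Y)\varphi(Y'))\le2c\rho$. Comparing with (12),
$$c^3\ge\frac{9\gamma^2}{14\cdot2^{24}}>\frac{\gamma^2}{300^3}.\qquad∎$$

### D.3 Proof of Theorem 5

The bounds for $\gamma\ge2$ follow from $A_{n,K}\ge B_{n,K}$, Corollary 1(3) and Theorem 3(1).

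For the order of growth, put $c=nA_{n,K}-1$. Theorem 3 gives $c\le8\gamma^{2/3}$ when $\gamma\le1/216$, and $c=O(\gamma)$ otherwise.

If $\gamma\le11$, Theorem 4 gives $c\ge\gamma^{2/3}/300$, and $\gamma=O(\gamma^{2/3})$ in this range. If $\gamma\ge11$, Corollary 1(3) gives $c\ge\gamma-\ln\gamma-3\ge\gamma/2$. Hence $c=\Theta(\gamma+\gamma^{2/3})$, uniformly over $n\ge3$ and $K\ge1$. ∎
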